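# Action importance in succinct MDPs: ruling out one ranking is #W[P]-complete under Turing reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saulières, Cooper and Dupin de Saint-Cyr explain a length-$k$ history of a Reinforcement Learning agent by scoring its actions, and prove that computing the scores is #W[1]-hard for the parameter $k$. We prove hardness for the larger class #W[P], even when almost no information about the scores is requested. When the environment is given by circuits that list the possible transitions, naming one of the $k!$ rankings of the actions that is *not* the true one is #W[P]-complete under parameterized Turing reductions. This follows from a dichotomy for all questions about the scores that have finitely many answers, each valid on a closed polyhedral set. Such a question is either solvable by sampling or W[P]-hard. It is #W[P]-complete when the obstruction to sampling occurs away from the extreme scores $\pm1$. Assuming that W[P] has no randomized fixed-parameter algorithms, we also determine the best worst-case success probability for every such question.

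**Keywords:** Explainable Reinforcement Learning · Action Importance · Parameterized Counting Complexity

## 1 Introduction

An explanation of an Artificial Intelligence model is useful only if it can be computed. When an explanation rests on an intractable numerical score, it is natural to hope that the part shown to the user, such as an order or a sign, is easier to obtain than the score itself.

We examine this hope in Reinforcement Learning (RL), for the History-Explanation based on Predicates (HXP) of Saulières, Cooper and Dupin de Saint-Cyr [16]. HXP scores each of the $k$ actions of a history by its effect on the probability that a predicate holds at horizon $k$, and displays the best actions. The main theorem of [16] states that computing this probability is #W[1]-hard for the parameter $k$. Without the parameter, exact evaluation is known to be #P-hard and comparison with a threshold PP-complete [13,14,17]. These results do not say whether one can discard an unimportant action, avoid a completely wrong ranking, or do better than a random guess.

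We answer these questions together, for environments given by circuits that list at most $b$ successors per step. An *explanation task* has finitely many possible answers for each $k$, each valid on a closed polyhedral set of score vectors. A score vector is *critical* if no single answer is valid throughout a neighbourhood of it. Our results are the following, with hardness understood under Turing reductions.

- A task with critical points for infinitely many $k$ is W[P]-hard. If these points can be chosen in $(-1,1)^k$, it is #W[P]-complete. In the latter case, improving the exponent of the $b^k$ exhaustive search is equivalent to improving that of exhaustive counting for general circuits (Theorem 1).
- Every other task is solved by sampling. More generally, sampling followed by a guess succeeds with probability arbitrarily close to an explicit game value. No fixed-parameter algorithm does noticeably better, unless W[P] has randomized fixed-parameter algorithms (Theorem 2).
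- For each fixed $b\ge2$, naming an action that is not the unique most important one is #P-hard (Theorem 3).

The main step is a geometric procedure that turns very weak negative answers into an accurate linear relation between unknown counts.

Section 2 defines explanation tasks and classifies them. Section 3 treats specific tasks, including those with bounded branching. Section 4 discusses earlier work and the ideas we borrow, and Section 5 states the limits of the results.

## 2 Complexity of History-Explanation based on Predicates

We first fix the representation. An *instance* describes a Markov Decision Process (MDP) whose states and actions are bit strings of fixed length. It consists of:

- Boolean circuits for a deterministic policy $\pi$ and a predicate $d$;
- a branching bound $b\ge2$ in unary and a denominator $Q$ in binary;
- a circuit that maps a state and an action to a list of at most $b$ successors, with probabilities that are multiples of $1/Q$;
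- a history $(s_1,a_1,\dots,s_k,a_k,s_{k+1})$ with $k\ge2$, and for each $i\le k$ the list $A(s_i)$ of available actions, of length at least two.

The size of the instance is $N$. As in [16], the horizon equals the length $k$ of the history, and it is the parameter.

**Definition 1 ([16]).** *Let $u(s,a)$ be the probability that $d$ holds after doing $a$ in $s$ and then following $\pi$ for $k$ steps. The score vector $I\in\Omega_k=[-1,1]^k$ of the instance is given by*

$$I_i=u(s_i,a_i)-\operatorname*{avg}_{a\in A(s_i)\setminus\{a_i\}}u(s_i,a).$$

Throughout, $f$ and $g$ denote computable functions, and *fpt* means time $f(k)N^{O(1)}$. The class #W[P] consists of the functions that count the accepting runs of a machine which, on inputs of size $n$ with parameter $\kappa$, runs in time $f(\kappa)n^{O(1)}$ and makes at most $g(\kappa)\log_2n$ nondeterministic binary choices. The class W[P] asks whether an accepting run exists. These classes contain #W[1] and W[1] respectively [8].

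For a circuit $C$, we write $|C|$ for its size and $\#C$ for its number of satisfying assignments. Distances are measured in the maximum norm $|\cdot|$.

**Definition 2.** *A task assigns to each $k\ge2$ a list $P_1,\dots,P_D$, computable from $k$, of sets whose union is $\Omega_k$. Each $P_j$ is a finite union of closed rational polytopes, and $D$ may depend on $k$. To solve the task on an instance is to output some $j$ with $I\in P_j$.*

For example, displaying a most important action is the task with $P_j=\{x\in\Omega_k: x_j\ge x_i\text{ for all }i\}$. A reduction to a task must work whichever valid answers it receives. Unless stated otherwise, reductions are deterministic fpt Turing reductions, and "complete" means that reductions exist in both directions.

**Definition 3.** *A point $z\in\Omega_k$ is critical if no $P_j$ contains a neighbourhood of $z$ in $\Omega_k$. It is interior if $z\in(-1,1)^k$.*

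The existence of a critical point implies $D\ge2$. Being critical is expressible in linear arithmetic over the reals, which has effective quantifier elimination. Given $k$, we can therefore decide whether there is a critical point, or an interior one, and compute a rational one if so. Near such a point, each answer fails along a whole ray.

**Lemma 1.** *Let $z$ be a rational critical point.*

1. *One can compute rational vectors $q_1,\dots,q_D$ such that $z+tq_j\in\Omega_k\setminus P_j$ for all $j$ and all $0<t\le1$.*
2. *If $z$ is interior, one can compute rational vectors $q_1,\dots,q_D$ and a rational $\rho>0$ such that $z+ty\notin P_j$ whenever $0<t\le\rho$ and $|y-q_j|\le1$.*

*Proof.* Consider the finitely many affine forms that define the polytopes. Choose an open ball $U$ around $z$ on which every form that is nonzero at $z$ keeps its sign. A form $h$ with $h(z)=0$ satisfies $h(z+t(x-z))=t\,h(x)$. Hence, for $x\in U$, membership in each $P_j$ is constant along the half-open segment $(z,x]$.

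The set $(U\cap\Omega_k)\setminus P_j$ is open in $\Omega_k$, and it is nonempty because $z$ is critical. It therefore contains a rational point $y_j$. For part 1, take $q_j=y_j-z$.

For part 2, choose $U\subseteq\Omega_k$. Take a rational $\rho>0$ such that, for every $j$, the closed ball of radius $\rho$ around $y_j$ lies in $U\setminus P_j$. Put $q_j=(y_j-z)/\rho$. If $|y-q_j|\le1$, then $z+\rho y$ lies in this ball, so the segment $(z,z+\rho y]$ avoids $P_j$. ∎

The next lemma places affine combinations of counts in the scores of a single history.

**Lemma 2.** *Let $C_1,\dots,C_M$ be circuits with $m$ inputs, let $v_j=2^{-m}\#C_j$, and suppose that $b^{k-1}\ge M2^m$. Let $z\in\Omega_k$, $\rho>0$ and the affine map $G(x)=\gamma+\Gamma x$ from $\mathbb R^M$ to $\mathbb R^k$ be rational. Assume that whenever $|z_i|=1$, we have $\gamma_i=0$ and $z_i\Gamma_{ij}\le0$ for all $j$.*

*In time polynomial in $k$, $b$ and the size of these data, one can build an instance with horizon $k$ and branching bound $b$ such that*

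$$I=z+\tau G(v)\qquad\text{for some }0<\tau\le\rho.$$

*Proof.* Put $\lambda=2^m/b^{k-1}\le1$. Let $c$ be the least positive number among $1$ and the numbers $(1-|z_i|)/2$. Define

$$\theta=\min\Big(\rho,\ \frac{c}{1+\max_i|\gamma_i|+\max_{i,j}|\Gamma_{ij}|}\Big),\qquad \alpha_i=\frac{1-z_i}{2}-\theta\lambda\gamma_i,\qquad \beta_{ij}=\alpha_i-\theta\Gamma_{ij}.$$

All $\alpha_i$ and $\beta_{ij}$ lie in $[0,1]$. This follows from the choice of $\theta$ and, when $|z_i|=1$, from the sign assumption.

There are two actions, *go* and *leave*. The policy always chooses *go*, and so does the history. Under *go*, the states $s_1,\dots,s_{k+1}$ follow one another deterministically. They are followed by states $(i,e)$ for $i=1,\dots,k$ in turn, where $e$ is a fresh bit equal to $1$ with probability $(1+z_i)/2$. Among these states, $d$ holds in $s_{k+1}$ and in the states $(i,1)$. After $k+1$ transitions from $s_i$ the state is $(i,e)$, so

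$$u(s_i,\mathit{go})=\frac{1+z_i}{2}.$$

Doing *leave* in $s_i$ starts a side branch of $k+1$ transitions, counting the one caused by *leave*. The state records $i$, a clock and all outcomes.

- The first $k-1$ transitions draw the base-$b$ digits of a uniform integer $0\le\omega<b^{k-1}$. If $\omega<M2^m$, we read it as a pair $(j,x)$ with $1\le j\le M$ and $x\in\{0,1\}^m$.
- The next transition draws a bit $e_0$, equal to $1$ with probability $\alpha_i$.
- The last draws a bit $e_1$, equal to $1$ with probability $\beta_{ij}$. If $\omega\ge M2^m$, it sets $e_1=0$.

In the final state, $d$ has value $e_1$ if $\omega$ encodes a pair with $C_j(x)=1$, and value $e_0$ otherwise. Hence

$$u(s_i,\mathit{leave})=\alpha_i+\sum_j\lambda v_j(\beta_{ij}-\alpha_i)=\frac{1-z_i}{2}-\theta\lambda\,G_i(v).$$

Subtracting gives the claim with $\tau=\theta\lambda$.

Unspecified transitions are self-loops. For $Q$ we take $b$ times the product of the denominators of the $k(M+2)$ bit probabilities. This number and all the circuits have polynomial size. ∎

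All our hard instances have this form. They have two actions, and the history is generated by a constant policy with probability one and ends in a state satisfying $d$. Storing the $C_j$ in the state makes $d$ one fixed polynomial-time predicate, as in [16]. Alternatively, the last transition can store the value of $d$, which makes the predicate a single Boolean feature.

### 2.1 From explanations to satisfiability

Let $C$ be a circuit with $m$ inputs. For a bit string $w$ of length at most $m$, let $C_w$ be the $m$-input circuit that overwrites its first inputs with $w$ and then evaluates $C$. Put $v(w)=2^{-m}\#C_w$. Below, $c_0$ is an absolute constant.

The following proof adapts the pruning argument for approximable sets [4,15].

**Proposition 1.** *Suppose that a task has a critical point at horizon $k$ and that $b^{k-1}\ge D2^m$. Then the satisfiability of $C$ can be decided in time $f(k)(b+|C|)^{c_0}$, with calls to the task at horizon $k$ and branching bound $b$.*

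*Proof.* Take $z$ and $q_1,\dots,q_D$ from Lemma 1(1). We maintain a list of prefixes of equal length such that $C$ is satisfiable if and only if some listed $C_w$ is. Initially the list contains only the empty prefix.

In each of $m$ rounds, replace every $w$ by $w0$ and $w1$. Then, while the list has at least $D$ members, choose $w_1,\dots,w_D$ from it and apply Lemma 2 to $C_{w_1},\dots,C_{w_D}$, with $G(x)=\sum_jx_jq_j$ and $\rho=1$. The sign assumption holds because $z+q_j\in\Omega_k$. Call the task on this instance and, if it answers $j$, delete $w_j$.

If $C_{w_j}$ were the only satisfiable circuit among the chosen ones, the score vector would be $z+\tau v(w_j)q_j$ with $0<\tau v(w_j)\le1$. This point is not in $P_j$, so the answer could not be $j$. The deletion therefore preserves the invariant.

After at most $Dm$ calls, the list consists of fewer than $D$ complete assignments, on which we evaluate $C$. ∎

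### 2.2 From explanations to exact counting

To count, we cannot simply drop a prefix. We must express its contribution in terms of the others. For an affine form $h(x)=h_0+\sum_{i=1}^Mh_ix_i$, write $\|h\|=\max_{i\ge1}|h_i|$.

**Definition 4.** *An $L$-relation for $v\in[0,1]^M$ is a rational affine form $h$ with $\|h\|=1$ and $|h(v)|\le2^{-L}$.*

**Lemma 3.** *Let $M\ge1$ and $L=Mm+m+1$. Suppose that a procedure, given any $M$ prefixes $w_1,\dots,w_M$, returns an $L$-relation for $(v(w_1),\dots,v(w_M))$. Then $\#C$ can be computed with at most $Mm$ calls to it. The additional time is polynomial in $M$, $|C|$ and the total length of the returned forms.*

*Proof.* We maintain a formal expression

$$E=c+\sum_{w\in W}\lambda_w\,v(w)$$

with known rational coefficients, where $W$ is a set of prefixes of equal length. Initially $c=0$ and $W$ contains only the empty prefix, with coefficient $1$. Thus $E$ has value $2^{-m}\#C$.

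In each of $m$ rounds, first substitute $v(w)=\frac12v(w0)+\frac12v(w1)$ for every $w\in W$. This preserves the value of $E$ and does not increase $\max_w|\lambda_w|$.

Then, while $|W|>M$, choose distinct $w_1,\dots,w_M\in W$ and obtain an $L$-relation $h$ for them. Pick $r\ge1$ with $h_r=\pm1$, and subtract

$$\lambda_{w_r}h_r\cdot h\big(v(w_1),\dots,v(w_M)\big)$$

from $E$. The coefficient of $v(w_r)$ becomes zero, and we remove $w_r$ from $W$. This step changes the value of $E$ by at most $|\lambda_{w_r}|2^{-L}$, and it at most doubles $\max_w|\lambda_w|$.

There are at most $M$ such steps per round. Before the $t$-th step overall, $\max_w|\lambda_w|\le2^{t-1}$. The total change in value is therefore less than $2^{Mm-L}=2^{-m-1}$. After round $m$, every $w\in W$ is a complete assignment and $v(w)=C(w)$. We evaluate $E$ and round $2^mE$ to the nearest integer, which is $\#C$.

A common denominator of the coefficients is multiplied by $2$ in each round, and by a common denominator of $h$ in each step. Hence all numbers have polynomial length. ∎

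It remains to obtain relations from a task. We repeatedly confine the unknown vector to a slab and stretch that slab to full width.

**Lemma 4.** *Fix $q_1,\dots,q_D\in\mathbb Q^k$ with $D\ge2$, and put $M=D-1$. Let $v\in[0,1]^M$ be unknown. Suppose that an oracle, given any rational affine map $G:\mathbb R^M\to\mathbb R^k$, returns an index $j$ with $|G(v)-q_j|>1$. Then an $L$-relation for $v$ can be computed in time $f(q_1,\dots,q_D)\,L^{O(1)}$, with an absolute exponent.*

*Proof. Finding a slab.* Suppose that we know a rational affine map $\Psi:\mathbb R^M\to\mathbb R^M$ such that $\xi=\Psi(v)$ lies in $[-1,1]^M$. We show how to find an affine form $h$ with

$$\|h\|=1\qquad\text{and}\qquad|h(\xi)|\le\tfrac12.\tag{1}$$

Let $B\ge1$ be an integer bounding all $|q_j|$, and put $\sigma=1/(4MDB)$. Start with the grid $Y=\sigma\mathbb Z^M\cap[-1,1]^M$. For the analysis, fix a grid point $y^*$ with $|y^*-\xi|\le\sigma$. Repeat the following steps, breaking ties by a fixed rule that depends only on $Y$.

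1. If $Y$ lies in an affine hyperplane, return a form $h$ with $\|h\|=1$ that vanishes on $Y$.
2. Otherwise, choose $y_1,\dots,y_D\in Y$ spanning a simplex of maximum volume. Let $\varphi_1,\dots,\varphi_D$ be its barycentric coordinates, that is, the affine forms with $\varphi_i(y_i)=1$ and $\varphi_i(y_j)=0$ for $j\ne i$. If $\|\varphi_i\|\ge4$ for some $i$, return $h=\varphi_i/\|\varphi_i\|$.
3. Otherwise, query the map $G(x)=\sum_i\varphi_i(\Psi(x))\,q_i$. If the oracle returns $j$, delete $y_j$ from $Y$.

The point $y^*$ is never deleted. Indeed, suppose that $y_j=y^*$ in step 3. Since every $\|\varphi_i\|$ is less than $4$,

$$|G(v)-q_j|=\Big|\sum_i\big(\varphi_i(\xi)-\varphi_i(y^*)\big)q_i\Big|\le D\cdot4M\sigma\cdot B=1,$$

so the oracle cannot return $j$.

Each query shrinks $Y$, so the loop ends. In step 2, for $y\in Y$, replacing the vertex $y_i$ by $y$ multiplies the volume of the simplex by $|\varphi_i(y)|$. Maximality gives $|\varphi_i(y)|\le1$. Whichever step returns $h$, we thus have $|h(y^*)|\le\frac14$. Hence $|h(\xi)|\le\frac14+M\sigma\le\frac12$, which proves (1).

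*Stretching.* Start with the identity map $\Psi_0$. Given $\Psi_t$ with $\Psi_t(v)\in[-1,1]^M$, find $h$ as in (1) and an index $r\ge1$ with $h_r=\pm1$. Let $S$ be the affine map that replaces the $r$-th coordinate of $x$ by $2h(x)$ and keeps the others. Put $\Psi_{t+1}=S\circ\Psi_t$.

By (1), $\Psi_{t+1}(v)\in[-1,1]^M$. The linear part of $S$ has determinant $\pm2$, so that of $\Psi_t$ has determinant $\pm2^t$. If $\Lambda$ is the largest absolute value of an entry of the latter matrix, then

$$2^t\le M!\,\Lambda^M\le(M\Lambda)^M.$$

For $t=M(L+M)$ this gives $\Lambda\ge2^L$. Some coordinate $\psi$ of $\Psi_t$ has $\|\psi\|=\Lambda$, and $|\psi(v)|\le1$. Therefore $\psi/\Lambda$ is an $L$-relation for $v$.

*Running time.* Each stretching step makes at most $(2/\sigma+1)^M$ queries. The forms $\varphi_i$ and the maps $S$ are determined by subsets of the initial grid, so they belong to a finite set computable from $q_1,\dots,q_D$. A composition of $t$ such maps has coefficients of length at most $t$ times a computable function of $q_1,\dots,q_D$. The stated bound follows. ∎

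**Proposition 2.** *Suppose that a task has an interior critical point at horizon $k$ and that $b^{k-1}\ge D2^m$. Then $\#C$ can be computed in time $f(k)(b+|C|)^{c_0}$, with calls to the task at horizon $k$ and branching bound $b$.*

*Proof.* Take $z$, $q_1,\dots,q_D$ and $\rho$ from Lemma 1(2), and put $M=D-1$. Given $M$ prefixes, let $v=(v(w_1),\dots,v(w_M))$.

Since $z$ is interior, Lemma 2 applies to every rational affine map $G$. It gives an instance with $I=z+\tau G(v)$ and $0<\tau\le\rho$. If the task answers $j$, then $I\in P_j$, and Lemma 1(2) implies $|G(v)-q_j|>1$. This implements the oracle of Lemma 4, which in turn supplies the relations required by Lemma 3. ∎

We can now prove the main result.

**Theorem 1.** *Let $T$ be a task.*

1. *If $T$ has critical points at infinitely many horizons, then $T$ is W[P]-hard.*
2. *If $T$ has interior critical points at infinitely many horizons, then $T$ is #W[P]-complete.*
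3. *Under the hypothesis of part 2, the following statements about deterministic algorithms are equivalent:*
   - *for some $\varepsilon>0$, $T$ can be solved in time $f(k)\,b^{(1-\varepsilon)k}N^{O(1)}$;*
   - *for some $\varepsilon>0$, $\#C$ can be computed for all $m$-input circuits in time $2^{(1-\varepsilon)m}|C|^{O(1)}$.*

*Proof. Hardness.* Take an input of size $n$ and parameter $\kappa$ of a problem in W[P] or #W[P]. Convert its machine into a circuit $C$ whose inputs are the nondeterministic choices, requiring unused choices to be $0$. Then $\#C$ is the number of accepting runs, $|C|\le f(\kappa)n^{O(1)}$ and $m\le g(\kappa)\log_2n$.

Let $k$ be the least horizon that is at least $g(\kappa)+2$ and has a critical point of the required kind. It is computable from $\kappa$. With $b=\max(n,D)$ we have $b^{k-1}\ge Dn^{g(\kappa)}\ge D2^m$. Proposition 1 or Proposition 2 gives the reduction.

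*Upper bound.* A scenario starting with $(s,a)$ is described by $k+1$ positions in successor lists, hence by an integer below $b^{k+1}$. This takes $\lceil(k+1)\log_2b\rceil$ bits. Give a description the weight $0$ if it is invalid or its last state violates $d$. Otherwise, give it $Q^{k+1}$ times its probability.

The weights are integers computable in polynomial time, and

$$Q^{k+1}u(s,a)=\sum_r2^r\cdot\#\{\text{descriptions whose weight has bit }r\text{ equal to }1\}.\tag{2}$$

The sum has polynomially many terms, and each count is a value of a #W[P] function. Once $I$ is known exactly, we find a set $P_j$ containing it in fpt time.

*Part 3.* We may assume $\varepsilon<1$. Applying a fast circuit-counting algorithm to the counts in (2) solves $T$ in time $f(k)b^{(1-\varepsilon)k}N^{O(1)}$.

Conversely, suppose that $T$ can be solved in time $f(k)b^{(1-\varepsilon)k}N^c$. Fix a horizon $k>2$ that has an interior critical point and is so large that

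$$\frac{(1-\varepsilon)k+c_0(c+1)}{k-2}\le1-\frac\varepsilon2.$$

Given $C$, apply Proposition 2 with $b=\max(D,2^{\lceil m/(k-2)\rceil})$. Since $k$ is a constant, the total time is

$$O\big(b^{(1-\varepsilon)k}(b+|C|)^{c_0(c+1)}\big)\le2^{(1-\varepsilon/2)m}|C|^{O(1)}.\qquad∎$$

### 2.3 Approximate History-Explanation

Simulating the policy locates $I$ within a small ball. Near a critical point this does not determine a valid answer, and the algorithm has to guess. The following game measures how well it can do so.

**Definition 5.** *For $x\in\Omega_k$, let $J(x)=\{j:x\in P_j\}$. Let $\mathcal J(z)$ be the family of sets that occur as $J(x)$ in every neighbourhood of $z$. The guessing values at $z$ and at horizon $k$ are*

$$\operatorname{val}(z)=\max_\mu\ \min_{J\in\mathcal J(z)}\mu(J),\qquad \operatorname{val}_k=\min_{z\in\Omega_k}\operatorname{val}(z),$$

*where $\mu$ ranges over the probability distributions on $\{1,\dots,D\}$.*

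There are finitely many sets of answers, so $z$ has an open neighbourhood $U_z$ in $\Omega_k$ on which $J(x)\in\mathcal J(z)$. Consequently,

$$z\text{ is critical}\iff\bigcap\mathcal J(z)=\emptyset\iff\operatorname{val}(z)<1.$$

Only finitely many families $\mathcal J(z)$ occur, and each occurs on a set definable in linear arithmetic. Hence $\operatorname{val}_k$ is a rational number computable from $k$. A rational minimizer $z$ is also computable, and it can be chosen interior whenever an interior minimizer exists.

**Theorem 2.** *Let $T$ be a task.*

1. *For $0<\delta\le1/2$, a randomized algorithm solves $T$ on every instance with probability at least $\operatorname{val}_k-\delta$, in time $f(k)(N\log_2(1/\delta))^{O(1)}$. If only finitely many horizons have a critical point, probability $1-\delta$ can be achieved within such a bound.*
2. *Let $K$ be an infinite decidable set of horizons and $c$ a constant. Suppose that a randomized fpt algorithm solves $T$ with probability at least $\operatorname{val}_k+1/(g(k)N^c)$ on every instance with $k\in K$. Then every problem in W[P] has a bounded-error randomized fpt algorithm. If $\operatorname{val}_k$ is attained at an interior point for every $k\in K$, the same holds for #W[P].*

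*Proof. Part 1.* The sets $U_z$ form an open cover of the compact set $\Omega_k$. By the Lebesgue number lemma, there is an $\eta>0$, with $1/\eta$ an integer, that has the following property. For every $y\in\Omega_k$, some distribution $\mu_y$ satisfies $\mu_y(J(x))\ge\operatorname{val}_k$ for all $x\in\Omega_k$ with $|x-y|\le\eta$.

This property is expressible in linear arithmetic. From $k$ we can therefore compute such an $\eta$, together with a rational $\mu_y$ for every $y$ in the grid $\eta\mathbb Z^k\cap\Omega_k$.

Estimate each of the at most $N$ utilities from $O(\eta^{-2}\log(N/\delta))$ simulated scenarios. By Hoeffding's inequality, all estimates are within $\eta/4$ with probability at least $1-\delta/2$. The estimated score vector is then within $\eta/2$ of $I$, and a nearest grid point $y$ is within $\eta$ of $I$. Output an answer drawn from $\mu_y$. Simulating all random draws with fair bits, up to total error $\delta/2$, stays within the time bound.

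At a horizon without critical points, $\operatorname{val}_k=1$. If only finitely many other horizons exist, exhaustive search handles them in polynomial time.

*Part 2.* For $k\in K$, the hypothesis forces $\operatorname{val}_k<1$. Compute a minimizer $z$, interior if possible. Define a task $T'$ whose answers at horizon $k$ are the sets $J\in\mathcal J(z)$, with

$$P'_J=\bigcup_{j\notin J}P_j.$$

These sets cover $\Omega_k$ because $\bigcap\mathcal J(z)=\emptyset$. A point $x$ with $J(x)=J$ lies outside $P'_J$, so $z$ is critical for $T'$. For $k\notin K$, let $T'$ have a single answer. By Theorem 1, $T'$ is W[P]-hard, and it is #W[P]-hard in the interior case.

To solve $T'$ with error at most $\delta$, run the assumed algorithm $O(g(k)^2N^{2c}\log(1/\delta))$ times. Let $\hat\mu$ be the empirical distribution of its answers. By Hoeffding's inequality, $\hat\mu(J(I))>\operatorname{val}_k$ with probability at least $1-\delta$.

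Output a set $J\in\mathcal J(z)$ that minimizes $\hat\mu(J)$. By Definition 5, $\hat\mu(J)\le\operatorname{val}_k$. On the event above we thus have $J(I)\not\subseteq J$, which means that $I\in P'_J$.

Finally, run the reduction of Theorem 1 with this subroutine, stopping it at its time bound $t$ and taking $\delta=1/(3t)$. With probability at least $2/3$, every call is answered correctly. ∎

Theorems 1(1) and 2(1) give the dichotomy: every task is either W[P]-hard or solvable in randomized fpt time with arbitrarily small error.

## 3 Results for Specific Explanation Tasks

### 3.1 Description of the tasks

Call a task *scale-invariant* if $J(tx)=J(x)$ for all $x\in\Omega_k$ and $0<t\le1$. Questions about orders, signs and ratios of scores are of this kind.

**Corollary 1.** *For a scale-invariant task, $\operatorname{val}_k=\operatorname{val}(0)$. Either, for all but finitely many $k$, some answer is valid for every score vector, or the task is #W[P]-complete.*

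*Proof.* Every set $J(x)$ occurs arbitrarily close to $0$. Hence $\mathcal J(z)\subseteq\mathcal J(0)$ for all $z$, and $0$ is critical unless some $P_j$ equals $\Omega_k$. Apply Theorem 1(2). ∎

Table 1 lists some examples, with ties resolved in favour of the algorithm. To *rule out an action* is to name one that is not the unique maximizer of $I$. To *rule out a ranking* is to name a permutation $(i_1,\dots,i_k)$ for which $I_{i_1}>\dots>I_{i_k}$ fails. To *rule out a sign pattern* is to name $e\in\{-1,1\}^k$ with $e_iI_i\le0$ for some $i$.

**Table 1.** Complexity and guessing value of some explanation tasks.

| Task | Complexity | $\operatorname{val}_k$ |
|---|---|---|
| Find a most important action | #W[P]-complete | $1/k$ |
| Find an action with at least 1% of the largest absolute score | #W[P]-complete | $1/k$ |
| Rank the actions | #W[P]-complete | $1/k!$ |
| Rule out an action | #W[P]-complete | $1-1/k$ |
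| Rule out a sign pattern | #W[P]-complete | $1-2^{-k}$ |
| Rule out a ranking | #W[P]-complete | $1-1/k!$ |
| Find an action whose score is within $0.01$ of the best | randomized fpt | $1$ |

The first six tasks are scale-invariant. In the first three, every singleton occurs as a set $J(x)$, so the value is $1/D$. In the next three, the minimal sets $J(x)$ are the complements of singletons, so the value is $1-1/D$. In the last task, a maximizer of $z$ remains a valid answer near $z$, so no point is critical.

### 3.2 Results

The probability studied in Proposition 2 of [16] is that of $d$ after $k$ steps of $\pi$ from a given state. Each $u(s,a)$ is a known combination of at most $b$ such probabilities. Every hard row of Table 1 therefore implies #W[P]-hardness of that problem, and the argument for (2) gives the matching upper bound. Table 1 also limits heuristics.

**Corollary 2.** *Assume that some #W[P] function is not computable in fpt time. For every deterministic fpt algorithm that ranks the actions of a history, there is an instance with pairwise distinct scores on which it outputs exactly the reverse of the true ranking.*

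*Proof.* Otherwise, reversing its output would rule out a ranking on every instance. ∎

For fixed $b$, exhaustive search is fpt, so the parameterized lower bounds need unbounded branching. Yet small branching is common: the Frozen Lake problem of [16] has $b=3$. For ruling out an action, a polynomial-time reduction covers this case too. It packs several counts into one integer, as is done in enumerative counting [1,6].

**Theorem 3.** *Fix $b\ge2$, and consider instances with branching bound $b$.*

1. *Ruling out an action is #P-hard under polynomial-time Turing reductions. For a circuit with $m$ inputs, the reduction uses horizon $k=m/\log_2b+O(\log m)$.*
2. *Let $0<\varepsilon\le1$ and $c$ be constants. Suppose that a randomized algorithm runs in time $b^{(1-\varepsilon)k}N^{O(1)}$ and, whenever the most important action is unique, finds it with probability at least $1/k+N^{-c}$. Then $\#C$ can be computed with bounded error in time $2^{(1-\varepsilon)m}|C|^{O(1)}$.*

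*Proof. Part 1.* Let $k\ge2$ be the least integer with $b^{k-1}\ge k2^m$. It has the stated size. By Lemma 3 with $M=k$, it suffices to find in polynomial time an exact relation for any vector $v=(v(w_1),\dots,v(w_k))$.

Put $B=2^m+1$ and

$$X=\sum_{j=1}^k2^mv_jB^{j-1}.$$

The integer $X$ is a linear function of $v$, and its base-$B$ digits determine $v$. We maintain a set $Z$ containing $X$, initially $\{0,\dots,B^k-1\}$.

While $|Z|\ge k$, split $Z$ in increasing order into $k$ blocks, each of size at least $\lfloor|Z|/k\rfloor\ge|Z|/(2k)$. For $r<k$, let $t_r$ be the largest element of block $r$ plus $\frac12$. Apply Lemma 2 with $z=0$, $\rho=1$ and the affine map given by

$$G_i(v)=\sum_{r<i}(X-t_r).$$

We have $G_{i+1}(v)-G_i(v)=X-t_i$. So, if $X$ lies in block $i$, then $a_i$ is the unique most important action. When the task rules out $a_i$, we can therefore delete block $i$ from $Z$.

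After $O(k^2(m+1))$ calls, $|Z|<k$. Each deletion removes the elements of one interval, so $Z$ is always a union of polynomially many integer intervals and can be split in polynomial time.

The remaining candidates decode to fewer than $k$ points of $\mathbb Q^k$, one of which is $v$. Gaussian elimination gives a form $h$ with $\|h\|=1$ that vanishes on all of them. This is the required relation.

*Part 2.* Run the algorithm $O(N^{2c}\log(1/\delta))$ times and rule out a least frequent action. Its frequency is at most $1/k$. If there is a unique most important action, then its frequency exceeds $1/k$ with probability at least $1-\delta$. If there is none, every answer is valid.

Use this subroutine in part 1 with a sufficiently small inverse-polynomial $\delta$. The time bound follows from $b^k\le2^mm^{O(1)}$. ∎

## 4 Related Work

HXP and its #W[1]-hardness come from [16]. The same authors later state #P-hardness and introduce a backward variant for long histories [17]. Threshold problems for evaluating plans and policies in succinct models were already known to be PP-complete [13,14]. For feature importance, Arenas et al. prove hardness of comparing two SHAP scores [2].

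The class #W[P] is treated by Flum and Grohe [8], and Chauhan and Rao show that it is Turing-equivalent to its threshold version [7]. Given this machinery, #W[P]-hardness of *exact* policy evaluation is routine. Our contribution is the classification of tasks, including those that only exclude one possibility, and their optimal success probabilities. The reduction forms only affine combinations of counts. It therefore needs no closure of the threshold class under intersection, a property left open in [7].

Several classical results show that partial information can be as hard to obtain as a full answer. Short lists of candidate values suffice for exact counting [1,6], and Lemma 3 follows the same scheme of pruning a self-reduction. Proposition 1 adapts the work on approximable and membership-comparable sets [4,15]. For a single quantity, #P-hardness is known to persist when only its sign is requested, or only a distinction between separated values [9,12]. Analogues of Rice's theorem for counting properties of one circuit appear in [5,11].

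Lemma 4 handles many quantities at once, when each answer excludes only one of many arbitrarily narrow cones. It uses the maximum-determinant argument behind barycentric spanners [3] and a volume argument in the style of the ellipsoid method [10]. To our knowledge, this combination and Theorems 1 and 2 are new.

None of our proofs uses the Exponential Time Hypothesis or its strong form, for which refutations have recently been reported (see [18]). The running-time results are reductions from counting for unrestricted circuits.

## 5 Conclusion

For MDPs given by circuits, ruling out one ranking of the actions of a history is as hard as computing all their importance scores: both problems are #W[P]-complete under fpt Turing reductions. Critical points separate the closed polyhedral tasks that sampling solves from those that are W[P]-hard. Unless W[P] has randomized fpt algorithms, sampling followed by a guess is also optimal in the worst case, in the sense of Theorem 2.

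These are worst-case results. The hard instances use transition probabilities with polynomially many bits, and their scores lie very close to a critical point. Such closeness is unavoidable, since sampling succeeds elsewhere. An explanation method that needs a guarantee should therefore allow an additive tolerance, as in the last row of Table 1. A relative tolerance is not enough.

Two cases remain unclassified. For tasks whose critical points occur at infinitely many horizons but only on the boundary of the cube, we have placed the complexity between W[P] and #W[P] without determining it exactly. Tasks whose answer sets are not closed, such as deciding whether a score is exactly zero, fall outside Definition 2.
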